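# Testing Independence Between High-Dimensional Random Vectors Using Multivariate Ranks: The Detection Boundary for One Dependent Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when multivariate ranks of $n$ observations can detect one dependent pair of coordinates in two random vectors of dimensions $p$ and $q$. The ranks may come from optimal transport or from any other rule that orders each sample separately and ignores the labels of the observations. We assume that the other coordinates are independent and that the pair has a fixed copula whose density is positive and satisfies a smoothness condition. Let $\Psi(s,t)$ be the largest probability that the copula gives to a product of sets of measures $s$ and $t$, and fix $\epsilon>0$. We obtain three results: (1) if $n\Psi(1/p,1/q)\le n^{-\epsilon}$, every rank test is asymptotically powerless, as is every permutation test based on the nearest-neighbour graphs or spanning trees of the two samples; (2) if $n\Psi(1/p,1/q)\ge n^{\epsilon}$, one exactly distribution-free test, which does not use the copula, is consistent; (3) for a Gaussian pair with correlation $\rho$ and $p=q$, the critical sample size is $p^{2/(1+|\rho|)+o(1)}$, whereas the maximum of coordinatewise rank correlations succeeds once $n\gg\log p$. For weak Gaussian dependence and $pq\le n/\log n$, we also find the smallest detectable correlation up to a factor of order $(\log\log n)^{1/2}$.

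## 1 Introduction

Rank tests of independence between two random variables are popular because their null distributions are known exactly and their loss of power is small. Two lines of research carry these tests over to random vectors $\boldsymbol X\in\mathbb R^p$ and $\boldsymbol Y\in\mathbb R^q$.

In fixed dimensions, Shi, Drton and Han (2022) and Deb and Sen (2023) gave each observation one multivariate rank by optimal transport. The resulting tests are exactly distribution-free and consistent. They have nontrivial power against root-$n$ alternatives (Shi, Hallin, Drton and Han, 2022) and can be highly efficient (Deb, Bhattacharya and Sen, 2021). A related approach replaces each sample by a spanning tree or a nearest-neighbour graph (Friedman and Rafsky, 1983; Azadkia and Chatterjee, 2021).

In high dimensions, the usual approach is to aggregate a dependence measure over the $N=pq$ pairs of coordinates (Zhu et al., 2020; Zhou et al., 2024). Wang, Liu and Feng (2024), whose paper is our starting point, combined the maximum and the sum of squares of coordinatewise rank correlations. They showed that the maximum detects a single correlation of order $(\log N/n)^{1/2}$ and that this order is optimal. However, the null distributions of their statistics depend on the copulas within $\boldsymbol X$ and $\boldsymbol Y$, so their calibration relies on weak dependence and on resampling. This difficulty is absent in testing mutual independence of coordinates, where rank tests are both distribution-free and rate-optimal (Han, Chen and Liu, 2017; Leung and Drton, 2018; Drton, Han and Shi, 2020).

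It is therefore natural to ask whether well-chosen multivariate ranks can restore exact distribution-freeness and keep the power against sparse dependence. The choice of ranks matters, as Ghosh et al. (2026) recently showed for the two-sample problem. The closest general bounds that we know come from testing under communication constraints (Hadar et al., 2019; Sahasranand and Tyagi, 2021). A rank vector carries about $n\log n$ nats, and at a fixed strength of dependence these bounds exclude detection only when $\max(p,q)\gg n\log n$.

In this paper, we answer the question for alternatives with one dependent pair. Their Gaussian version is the least favourable family used by Wang, Liu and Feng (2024). Our contributions are the following.

1. We bound the power of all multivariate rank tests and graph-based permutation tests by one functional $\Psi$ of the copula of the pair. The copula must either have a smooth positive density or contain an independent component. The proof uses the spectral gap of random transpositions to reduce the problem to one observation, and then a product inequality for the Hellinger distance.
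2. We construct one max-type rank test that attains this bound, up to a factor $n^{o(1)}$, for every fixed copula in the smooth class. Its power guarantee requires most other coordinates to be independent of the pair.
3. We compute the boundary in examples. With $p=n^a$ and $q=n^b$, it is $a+b=1$ for copula densities that are positive and smooth on the closed square, and $\max(a,b)=1$ for the Clayton copula. For the Gaussian copula and $a,b\in(0,1)$, it is
$$|\rho|=\sqrt{ab}-\sqrt{(1-a)(1-b)}.$$
For weak Gaussian dependence and $N\le n/\log n$, the optimal rate deteriorates from $(\log N/n)^{1/2}$ to $(N/n)^{1/2}$, up to logarithms.

Several ingredients have precedents. Dividing an information budget among independent coordinates is standard (Bar-Yossef et al., 2004). The functional $\Psi$ is a one-observation relative of the agreement complexity of Bavarian, Gavinsky and Ito (2014). Transmitting the index of an extreme observation is an idea of Hadar and Shayevitz (2019), and the exponent $2/(1+|\rho|)$ also governs Dubiner's (2010) bucketing search for a correlated pair.

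**Notation.** We write $\gamma$, $\varphi$ and $\Phi$ for the standard normal law, density and distribution function, and $\mathfrak S_n$ for the symmetric group. Total variation, relative entropy and mutual information are $d_{TV}$, $\mathrm{KL}$ and $\mathrm I$. The Hellinger distance is $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Its square is jointly convex, $d_{TV}\le d_H$, and $d_H^2\le\min(2d_{TV},\mathrm{KL})$. For vector-valued $F$, we put $\mathrm{Var}_\nu F=\int\|F-\int F\,d\nu\|^2d\nu$.

Section 2 presents the tests and their properties, and Section 3 concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

## 2 Test statistics

We observe independent copies $(\boldsymbol X_k,\boldsymbol Y_k)$, $1\le k\le n$, of $(\boldsymbol X,\boldsymbol Y)$. At a fixed level $\alpha\in(0,1)$, we test
$$H_0:\ \boldsymbol X\text{ and }\boldsymbol Y\text{ are independent}.$$
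Let $P$ be a law on $\mathbb R^2$ with both marginals $\gamma$. Under the alternative $\mathbb P_{ij}$, the pair $(X_i,Y_j)$ has law $P$, and the other $p+q-2$ coordinates are standard normal, independent of one another and of the pair. Define
$$\Psi(s,t)=\sup\{P(A\times B):\gamma(A)\le s,\ \gamma(B)\le t\}.$$
This functional depends only on the copula, so the normal marginals merely fix a scale.

### 2.1 Statistics based on multivariate ranks and graphs

A *summary of size* $\ell\ge1$ is a possibly randomized statistic $U$ of $\boldsymbol X_1,\dots,\boldsymbol X_n$ with two properties.

1. It takes values in a finite set $\mathcal U$ on which $\mathfrak S_n$ acts, and $\log|\mathcal U|\le n\ell$.
2. It is equivariant: relabelling the observations by $\sigma\in\mathfrak S_n$ changes the conditional law of $U$ into that of $\sigma U$.

A summary $V\in\mathcal V$ of $\boldsymbol Y_1,\dots,\boldsymbol Y_n$ is defined likewise, with independent randomization. Shared randomness that is not attached to the observations, such as a random reference grid, is handled by conditioning on it. A *permutation test* of level $\alpha$ is a function $\phi(U,V)\in[0,1]$ such that
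$$\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\phi(u,\sigma v)\le\alpha\quad\text{for all }u,v. \tag{2.1}$$

A *multivariate rank vector* is a summary $U=(U_1,\dots,U_n)$ whose entries are a rearrangement of $1,\dots,n$, where $\mathfrak S_n$ acts by permuting the entries. It has size $\log n$. Examples are the index of the grid point assigned by optimal transport, for any grid and cost, and any ordering by depth. Under independent and identically distributed sampling, equivariance makes $U$ uniform. Hence every function of two rank vectors is exactly distribution-free under $H_0$.

A *rank test* is any level-$\alpha$ test based on two rank vectors. Averaging it over simultaneous relabellings preserves its power and gives (2.1), so we regard it as a permutation test. Spanning trees and $k$-nearest-neighbour graphs are also summaries, of sizes $\log n$ and $k\log n$.

We need one of the following assumptions.

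**Assumption 2.1.** The law $P$ has a positive, continuously differentiable density $c$ with respect to $\gamma\otimes\gamma$. For some $K\ge1$ and all $x,y$,
$$\|\nabla\log c(x,y)\|\le K(1+|x|+|y|)^K.$$

**Assumption 2.2.** For some $\eta>0$, we have $P\ge\eta\,\gamma\otimes\gamma$ as measures.

The second assumption allows any form of dependence, provided that a fraction $\eta$ of the pairs are independent.

**Theorem 2.1.** *Suppose that Assumption 2.1 or 2.2 holds. There is a constant $C$, depending only on $K$ or $\eta$ respectively, with the following property. For all $n\ge C$, all $p,q\ge1$, all summaries $U,V$ of size $\ell$, and all level-$\alpha$ permutation tests $\phi_{ij}$,*
$$\frac1N\sum_{i=1}^p\sum_{j=1}^q\mathbb E_{ij}\,\phi_{ij}(U,V)\le\alpha+(\log n)^C\Big\{n\Psi\Big(\frac\ell p,\frac\ell q\Big)\Big\}^{1/4}+n^{-1/2}.$$

The summaries in Theorem 2.1 may be designed with full knowledge of $P$. The test may even be told the position $(i,j)$ after the summaries have been computed.

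### 2.2 The max-type statistic

We now construct ranks that attain the bound. Each coordinate reserves some ranks for observations from each part of its range, and the test looks for reserved sets that overlap too much.

Choose a mesh $h\le1/2$ and put $J=\lceil2\sqrt{\log n}/h\rceil$. We require $2Jh^2\le1$, which holds for large $n$ if $h\le1/\log n$. For $-J<m\le J$, define
$$B_m=((m-1)h,mh],\qquad w_m=\gamma(B_m),$$
$$s_m=\lfloor nh^3\min(w_m,1/p)\rfloor,\qquad t_m=\lfloor nh^3\min(w_m,1/q)\rfloor.$$
Let $R_k^i$ be the ordinary rank of $X_{k,i}$ among $X_{1,i},\dots,X_{n,i}$, with ties broken at random. The *pool* $(i,m)$ consists of the indices $k$ with
$$n\Phi((m-1)h)<R_k^i\le n\Phi(mh).$$
Its size $\bar n_m$ is nonrandom and within one of $nw_m$. Therefore
$$s_m\le2h^3\bar n_m,\qquad p\sum_ms_m\le nh. \tag{2.2}$$

Reserve disjoint blocks of $\{1,\dots,n\}$, one of size $s_m$ for each $(i,m)$. The rank vector $U$ is obtained in three steps.

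1. Independently for each $(i,m)$, coordinate $i$ nominates a uniformly random subset of size $s_m$ from pool $(i,m)$.
2. A nominated observation is assigned to the smallest $i$ that nominated it. It receives a random vacant rank in the corresponding block $(i,m)$.
3. The unused ranks are distributed uniformly at random among the other observations.

Construct $V$ in the same way from the second sample, with $t_m$ in place of $s_m$. Let $W_{im,jm'}$ count the indices $k$ with $U_k$ in block $(i,m)$ and $V_k$ in block $(j,m')$. Put $\lambda_{mm'}=s_mt_{m'}/n$ and $z_\alpha=\log(4J^2N/\alpha)$. The max-type statistic is
$$L_W=\max_{i,j,m,m'}\Big\{W_{im,jm'}-\lambda_{mm'}-\sqrt{2\lambda_{mm'}z_\alpha}\Big\},$$
and we reject $H_0$ when $L_W\ge z_\alpha$.

**Theorem 2.2.** *(i) Under $H_0$, the law of $L_W$ does not depend on the laws of $\boldsymbol X$ and $\boldsymbol Y$, and $\mathbb P(L_W\ge z_\alpha)\le\alpha$.*

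*(ii) Fix $P\ne\gamma\otimes\gamma$ satisfying Assumption 2.1. Suppose that some pair $(X_i,Y_j)$ has continuous marginals and the copula of $P$. Suppose also that all but at most $h^{-2}$ of the other coordinates are individually independent of this pair. If*
$$h\le(\log n)^{-K}\qquad\text{and}\qquad n\Psi(1/p,1/q)\ge h^{-13},$$
*then $\mathbb P(L_W\ge z_\alpha)\to1$ as $n\to\infty$, uniformly over such distributions.*

Part (ii) covers every $\mathbb P_{ij}$. The choice $h=(\log n)^{-\log\log n}$ is eventually admissible for every $K$ and satisfies $h^{-13}=n^{o(1)}$.

### 2.3 The detection boundary

By Lemma A.1 below, $\Psi(\ell/p,\ell/q)\le\ell^2\Psi(1/p,1/q)$. The two theorems therefore give the following result.

**Corollary 2.1.** *Fix $\epsilon>0$ and $P\ne\gamma\otimes\gamma$ satisfying Assumption 2.1, and let $n\to\infty$.*

*(i) If $n\Psi(1/p,1/q)\le n^{-\epsilon}$, every rank test has average power at most $\alpha+o(1)$ over the alternatives $\mathbb P_{ij}$. The same holds for every permutation test based on summaries of size $n^{o(1)}$.*

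*(ii) If $n\Psi(1/p,1/q)\ge n^{\epsilon}$, the test based on $L_W$ with $h=(\log n)^{-\log\log n}$ has power $1-o(1)$ uniformly over these alternatives.*

In the examples, $p=n^{a+o(1)}$ and $q=n^{b+o(1)}$ with $a,b>0$. We say that ranks *fail* in case (i) and *succeed* in case (ii).

**Example 2.1.** Suppose that the copula density is nonconstant, positive and continuously differentiable on $[0,1]^2$. This includes the Frank copula and the nonmonotone density $1+\theta\cos(2\pi u)\cos(2\pi v)$ with $0<|\theta|<1$. Assumption 2.1 holds, and $st\le\Psi(s,t)\le\|c\|_\infty st$ for $s,t\le1$. Ranks succeed if $a+b<1$ and fail if $a+b>1$, however strong the dependence is.

**Example 2.2.** Let $P$ be Gaussian with correlation $0<|\rho|<1$, and let $a\le b<1$. Since $\log c$ is quadratic, Assumption 2.1 holds. By Borell (1985), half-lines attain the supremum in $\Psi$. Gaussian large deviations then give $\Psi(1/p,1/q)=n^{-\kappa+o(1)}$, where
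$$\kappa=\min_{x\ge\sqrt a,\ y\ge\sqrt b}\frac{x^2-2|\rho|xy+y^2}{1-\rho^2}.$$
If $|\rho|\ge\sqrt{a/b}$, then $\kappa=b<1$. Otherwise the minimum is at the corner, and
$$(1-\rho^2)(\kappa-1)=(|\rho|-\sqrt{ab})^2-(1-a)(1-b).$$
Moreover, $\sqrt{ab}\le\sqrt{a/b}\le\sqrt{ab}+\sqrt{(1-a)(1-b)}$. Hence ranks succeed if $|\rho|>\rho^*(a,b)$ and fail if $|\rho|<\rho^*(a,b)$, where
$$\rho^*(a,b)=\sqrt{ab}-\sqrt{(1-a)(1-b)}.$$
For $p=q$, monotonicity of $\Psi$ shows that the critical sample size is $n=p^{2/(1+|\rho|)+o(1)}$.

**Example 2.3.** Consider the Clayton copula $(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$ with $\theta>0$. Its log density has bounded derivatives with respect to $\log u$ and $\log v$. Since $\varphi(x)/\Phi(x)\le1+|x|$, Assumption 2.1 holds. For $s,t\le1$, we have $2^{-1/\theta}\min(s,t)\le\Psi(s,t)\le\min(s,t)$. Ranks succeed if $\max(a,b)<1$ and fail if $\max(a,b)>1$.

In all three examples, Hoeffding's $D$ is positive for the dependent pair. By Hoeffding's inequality and a union bound, the maximum of the $N$ sample coefficients has a valid critical value of order $\{\log(2N)/n\}^{1/2}$. Thus the max-type statistic of Wang, Liu and Feng (2024) detects the pair whenever $\log N=o(n)$. Passing to multivariate ranks raises the required sample size from logarithmic to polynomial in the dimension.

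### 2.4 Weak Gaussian dependence

Finally, let $P$ be Gaussian with a correlation $\rho=\rho_n$ that may tend to zero. Define
$$d_p=\min(p,\log n),\qquad d_q=\min(q,\log n),\qquad r_n=\Big(\frac{N}{n\,d_pd_q}\Big)^{1/2}.$$

Here we use ranks built from successive median splits, in the spirit of statistically equivalent blocks (Anderson, 1966). Divide the coordinates of $\boldsymbol X$ into $e_p=\min(p,\lfloor\frac12\log_2n\rfloor)$ groups of nearly equal size. Let $Z_{kg}$ be the sum of the coordinates of $\boldsymbol X_k$ in group $g$, divided by the square root of the group size.

Set aside $n\bmod2^{e_p}$ randomly chosen observations. Split the others in half according to $Z_{k1}$, split each half according to $Z_{k2}$, and continue through all groups, breaking ties at random. Rank the final cells lexicographically and the observations within each cell at random. The observations set aside receive the last ranks in random order.

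Let $\xi_{kg}=1$ or $-1$ according as observation $k$ falls in the upper or lower half at step $g$, and let $\xi_{kg}=0$ if it was set aside. This is a function of its rank. Define $e_q$, $Z'_{kg'}$ and $\xi'_{kg'}$ from the second sample, and put
$$L_\xi=\max_{g,g'}\Big|\sum_{k=1}^n\xi_{kg}\xi'_{kg'}\Big|.$$

**Theorem 2.3.** *Suppose that $P$ is Gaussian with correlation $\rho_n\in(-1,1)$, that $N\le n/\log n$, and that $n\to\infty$.*

*(i) If $\rho_n=o(r_n)$, every rank test has average power at most $\alpha+o(1)$ over the alternatives $\mathbb P_{ij}$.*

*(ii) The rank test that rejects when $L_\xi\ge2\{n\log(4e_pe_q/\alpha)\}^{1/2}$ has level $\alpha$. If $|\rho_n|\gg r_n\{\log(2d_pd_q)\}^{1/2}$, its power tends to one uniformly over these alternatives.*

Thus multivariate ranks retain the rate $(\log N/n)^{1/2}$ when $p,q=O(\log n)$. For $p=q$, all of them lose it once $p\gg\log n\,(\log\log n)^{1/2}$ within the range of the theorem.

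## 3 Conclusion

We have found the detection boundary of multivariate rank tests for one dependent pair with a smooth positive copula density. It is determined by $n\Psi(1/p,1/q)$, it also limits permutation tests based on sparse graphs, and one adaptive test attains it. No choice of transport cost or reference grid can therefore reproduce the power of coordinatewise max-type tests against these alternatives.

The boundary is located only up to a factor $n^{o(1)}$, and Theorem 2.3 leaves a gap of order at most $(\log\log n)^{1/2}$. Our lower bounds do not cover alternatives with many dependent pairs, and our power guarantees do not cover arbitrary dependence within the vectors. The statistic $L_W$ was designed to establish the boundary, and we have not studied its finite-sample power.

## Appendix A. Proofs of theorems

### Proof of Theorem 2.1

Call a Markov kernel $Q$ from $\mathbb R^n$ to $\mathcal U$ equivariant if $Q(\sigma u\mid\sigma\mathbf x)=Q(u\mid\mathbf x)$. Given equivariant kernels $Q,Q'$ and $S\subset\{1,\dots,n\}$, define a law $\mu_S$ on $\mathcal U\times\mathcal V$ as follows. Draw independent pairs $(x_k,y_k)$, from $\gamma\otimes\gamma$ if $k\in S$ and from $P$ otherwise. Then draw $U\sim Q(\cdot\mid\mathbf x)$ and $V\sim Q'(\cdot\mid\mathbf y)$ independently. For any law $\mu$ of $(U,V)$, let $\bar\mu$ be the law of $(U,\sigma V)$, where $\sigma$ is uniform and independent of $(U,V)$.

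We use four lemmas.

**Lemma A.1.** *If $0\le f,g\le1$, $\int f\,d\gamma\le s$ and $\int g\,d\gamma\le t$, then $\int f(x)g(y)\,dP\le\Psi(s,t)$. Consequently, $\Psi(As,At)\le A^2\Psi(s,t)$ for $A\ge1$, and $\Psi(s,t)\ge st$ for $s,t\le1$.*

**Lemma A.2.** *For equivariant kernels, $d_H(\mu_\emptyset,\bar\mu_\emptyset)\le\sqrt{2n}\,d_H(\mu_\emptyset,\mu_{\{1,2\}})$.*

**Lemma A.3.** *Let $(x,y)\sim P$. Given $(x,y)$, draw finite-valued $U\sim a(\cdot\mid x)$ and $V\sim b(\cdot\mid y)$ independently. Let $\mu$ be their joint law and $a,b$ their marginal laws. Then*
$$d_H^2(\mu,a\otimes b)\le144\int d_H^2\{a(\cdot\mid x),a\}\;d_H^2\{b(\cdot\mid y),b\}\,dP(x,y).$$

**Lemma A.4.** *Under Assumption 2.1 or 2.2, there is $C_1$, depending only on $K$ or $\eta$, such that for $n\ge C_1$ the law $P$ is a mixture of probability measures*
$$P=\pi_0P_0+\sum_{m=1}^M\pi_m\,\nu_m\otimes\nu'_m,\qquad M\le(\log n)^{C_1}, \tag{A.1}$$
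*with the following property. Every measurable $F$ from $\mathbb R$ to a Euclidean ball of radius $r$ satisfies*
$$\mathrm{Var}_\gamma F\le(\log n)^{C_1}\sum_{m=1}^M\pi_m\mathrm{Var}_{\nu_m}F+\frac{r^2}{n},$$
*and the same holds with $\nu'_m$ in place of $\nu_m$.*

**Step I. Limiting the information about one coordinate.** Let $\mathbf X_i=(X_{1,i},\dots,X_{n,i})$. The columns $\mathbf X_1,\dots,\mathbf X_p$ are independent and standard normal under every $\mathbb P_{ij}$. Let $Q_i(\cdot\mid\mathbf x)$ be the law of $U$ given $\mathbf X_i=\mathbf x$, obtained by integrating out the other columns, and let $Q_0$ be the law of $U$. Then $Q_i$ is equivariant and $Q_0$ is invariant. Hence
$$D_i(\mathbf x)=\mathrm{KL}\{Q_i(\cdot\mid\mathbf x)\,\|\,Q_0\}$$
is a symmetric function of $\mathbf x$. By independence of the columns,
$$\sum_{i=1}^p\mathbb ED_i(\mathbf X_i)=\sum_{i=1}^p\mathrm I(U;\mathbf X_i)\le\mathrm I(U;\mathbf X_1,\dots,\mathbf X_p)\le n\ell.$$

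Fix $A\ge1$ and put $\beta_1=An\ell/p$ and $\beta_2=An\ell/q$. Replace $Q_i(\cdot\mid\mathbf x)$ by $Q_0$ wherever $D_i(\mathbf x)>\beta_1$. Because $D_i$ is symmetric, the new kernel $Q$ is equivariant, and
$$\mathrm{KL}\{Q(\cdot\mid\mathbf x)\,\|\,Q_0\}\le\beta_1\quad\text{for every }\mathbf x. \tag{A.2}$$
By Markov's inequality, the probability $\delta_i$ of a replacement has average at most $1/A$ over $i$. Treat $V$ and column $j$ in the same way, obtaining $Q'$ and $\delta'_j$.

Under $\mathbb P_{ij}$, the summaries are conditionally independent given the two dependent columns. Their law is therefore within $\delta_i+\delta'_j$ in total variation of the law $\mu_\emptyset$ formed from $Q,Q'$. Since (2.1) gives $\int\phi_{ij}\,d\bar\mu_\emptyset\le\alpha$, we obtain
$$\mathbb E_{ij}\phi_{ij}\le\alpha+\delta_i+\delta'_j+d_H(\mu_\emptyset,\bar\mu_\emptyset).$$

**Step II. Reduction to one observation.** Let
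$$\Delta=\max_{S\in\{\emptyset,\{2\}\}}d_H(\mu_S,\mu_{S\cup\{1\}}).$$
Relabelling gives $d_H(\mu_\emptyset,\mu_{\{2\}})=d_H(\mu_\emptyset,\mu_{\{1\}})$, so $d_H(\mu_\emptyset,\mu_{\{1,2\}})\le2\Delta$. By Lemma A.2,
$$\mathbb E_{ij}\phi_{ij}\le\alpha+\delta_i+\delta'_j+\sqrt{8n}\,\Delta. \tag{A.3}$$

**Step III. The information about one observation.** Fix the set $S$ that attains $\Delta$. Generate pairs $3,\dots,n$ by first drawing their component labels in (A.1). Let $\mathcal F$ record these labels, the values of the pairs with label $0$, and the value of pair $2$. Let $n_m$ be the number of labels equal to $m$.

Given $\mathcal F$, the variables $x_2,\dots,x_n,y_2,\dots,y_n$ are mutually independent, some of them being constant. Hence, given $\mathcal F$ and $(x_1,y_1)=(x,y)$, the law of $(U,V)$ is a product $a(\cdot\mid x)\otimes b(\cdot\mid y)$. These kernels depend on $\mathcal F$ but not on the law of the first pair.

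Let $\Delta_{\mathcal F}$ be the Hellinger distance between the conditional laws of $(U,V)$ when the first pair has law $P$ and when it has law $\gamma\otimes\gamma$. Convexity gives $\Delta^2\le\mathbb E\Delta_{\mathcal F}^2$.

Fix the value of $\mathcal F$, and temporarily give $x_1$ the law $\nu_m$. Then $x_1$ and the $n_m$ variables $x_k$ with label $m$ are independent and identically distributed. By equivariance, they all have the same mutual information with $U$. The sum of these informations is at most $\mathrm I(U;\mathbf x)$, which is at most $\beta_1$ by (A.2). Thus
$$\mathrm I(U;x_1)\le\frac{\beta_1}{n_m+1}\qquad\text{when }x_1\sim\nu_m. \tag{A.4}$$

Put $F(x)=\sqrt{a(\cdot\mid x)}$. Since $d_H^2\le\mathrm{KL}$, (A.4) gives $\mathrm{Var}_{\nu_m}F\le\beta_1/(n_m+1)$. By (A.2) and convexity, $F$ takes values in the ball of radius $\sqrt{\beta_1}$ about $\sqrt{Q_0}$.

If $n\pi_m\ge48\log n$, Chernoff's bound gives $\mathbb P(n_m<n\pi_m/4)\le n^{-3}$. Consequently, outside an event of probability $Mn^{-3}$,
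$$n_m+1\ge\frac{n\pi_m}{48\log n}\quad\text{for all }1\le m\le M.$$
When these inequalities hold, Lemma A.4 yields
$$\mathrm{Var}_\gamma F\le\Lambda\beta_1/n=A\Lambda\ell/p,\qquad\Lambda=49(\log n)^{2C_1+1}.$$

**Step IV. Conclusion.** Let $a=\int a(\cdot\mid x)\,d\gamma(x)$ and $f(x)=\frac12d_H^2\{a(\cdot\mid x),a\}\in[0,1]$. By convexity,
$$\int f\,d\gamma\le\frac12\iint\|F(x)-F(x')\|^2d\gamma(x)d\gamma(x')=\mathrm{Var}_\gamma F.$$
The same argument applies to $b$, with $q$ in place of $p$. Lemmas A.3 and A.1 give
$$\Delta^2\le576A^2\Lambda^2\Psi(\ell/p,\ell/q)+2Mn^{-3}.$$
Write $\psi=n\Psi(\ell/p,\ell/q)>0$. Averaging (A.3) bounds the average power by
$$\alpha+\frac2A+68A\Lambda\sqrt\psi+\frac{4\sqrt M}{n}.$$
If $\psi\le1$, take $A=\psi^{-1/4}$. If $\psi>1$, the asserted bound is trivial. $\square$

### Proof of Theorem 2.2

Under $H_0$, the vectors $U,V$ are independent and uniform, so $W_{im,jm'}$ is hypergeometric with mean $\lambda_{mm'}$. Its moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). By Bernstein's inequality, each of the $4J^2N$ terms of $L_W$ reaches $z_\alpha$ with probability at most $e^{-z_\alpha}$. This proves (i).

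For (ii), we may assume that $(X_i,Y_j)\sim P$, because the construction uses only coordinatewise ranks. Constants hidden in $\gtrsim$ depend only on $P$. Since $\Psi(s,t)\le\min(s,t)$, both $n/p$ and $n/q$ are at least $h^{-13}$. In particular, $z_\alpha=O(\log n)$. As $h\le(\log n)^{-K}$, the density $c$ varies by a factor $1+o(1)$ on each $B_m\times B_{m'}$, and $\varphi$ does so on each $B_m$, uniformly in $m,m'$.

**Step I. A favourable pair of cells.** Put
$$c_{mm'}=\frac{P(B_m\times B_{m'})}{w_mw_{m'}},\qquad\theta_{mm'}=n\,c_{mm'}\min(w_m,1/p)\min(w_{m'},1/q).$$
The cells cover all but $n^{-2}$ of $\gamma$. Splitting a product set along the cells gives
$$n\Psi(1/p,1/q)\le2\sum_{m,m'}\theta_{mm'}+2/n.$$
Hence $\theta^*=\max\theta_{mm'}\gtrsim h^{-11}/\log n$.

Since $P\ne\gamma\otimes\gamma$, we have $c\ge1+\delta$ on a fixed bounded open square, for some $\delta>0$. For large $n$, that square contains a pair of cells, and this pair has $\theta_{mm'}\gtrsim nh^2/N$. If the pair attaining $\theta^*$ has $c_{mm'}<1+\delta$, then $n/N\ge\theta^*/(1+\delta)$. In either case we can fix $m,m'$ such that
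$$c_{mm'}\ge1+\delta,\qquad h^6\theta_{mm'}\gtrsim h^8\theta^*\gtrsim(\log n)^2. \tag{A.5}$$
Both $nw_m$ and $nw_{m'}$ are at least $nP(B_m\times B_{m'})\ge\theta_{mm'}$. Thus $s_m,t_{m'}\to\infty$, and
$$\lambda^*:=c_{mm'}\lambda_{mm'}=\{1+o(1)\}h^6\theta_{mm'}\gg z_\alpha.$$

**Step II. Common nominees.** Let $B_m^-$ be $B_m$ with an interval of length $h^2$ removed from each end. Each removed interval has mass $\{1+o(1)\}hw_m$. At an endpoint $x$ of $B_m^-$, the empirical distribution function of column $i$ has variance at most
$$\Phi(-|x|)/n\le2\varphi(x)/n\le3w_m/(nh).$$
By Chebyshev's inequality, every observation with $X_{k,i}\in B_m^-$ belongs to pool $(i,m)$, except on an event of probability $O\{1/(nw_mh^3)\}=o(1)$. The same holds for pool $(j,m')$.

Also, $P(B_m^-\times B_{m'}^-)=\{1-o(1)\}P(B_m\times B_{m'})$. The two pools therefore share at least $\{1-o_{\mathbb P}(1)\}nP(B_m\times B_{m'})$ observations.

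Given the data, each shared observation is nominated from both pools with probability $s_mt_{m'}/(\bar n_m\bar n_{m'})$. These events are pairwise nonpositively correlated. Chebyshev's inequality shows that there are at least $\{1-o_{\mathbb P}(1)\}\lambda^*$ common nominees.

**Step III. Competing nominations.** Condition on the two dependent columns and their nominations, and fix a common nominee. By (2.2), a coordinate of $\boldsymbol X$ that is independent of the pair nominates it with probability at most $h/p$. For $\boldsymbol Y$, the bound is $h/q$. Each exceptional coordinate nominates it with probability at most $2h^3$.

The probability of any competing nomination is thus at most $4h$. By Markov's inequality, $W_{im,jm'}\ge\{1-o_{\mathbb P}(1)\}\lambda^*$. On the other hand, (A.5) gives
$$\lambda_{mm'}+\sqrt{2\lambda_{mm'}z_\alpha}+z_\alpha\le\{(1+\delta)^{-1}+o(1)\}\lambda^*.$$
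All these estimates are uniform over the stated distributions, which proves (ii). $\square$

### Proof of Theorem 2.3

**Part (i).** The condition on $N$ gives $r_n\le1/\log n$ for large $n$, so $\rho\log n\to0$. Let $E=[-\sqrt{6\log n},\sqrt{6\log n}]$ and $\nu=\gamma(\cdot\mid E)$. Then $\gamma(E^c)\le n^{-3}$. From
$$c(x,y)=(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho xy-\rho^2x^2-\rho^2y^2}{2(1-\rho^2)}\Big\},$$
we obtain $c=1+o(1)$ and $|\partial_x\partial_yc|\le2|\rho|$ uniformly on $E^2$, for large $n$. In particular, $P\ge\frac12\nu\otimes\nu$.

Follow the proof of Theorem 2.1 up to (A.4), with $\ell=\log n$, $M=1$, $\pi_1=1/2$ and $\nu_1=\nu_1'=\nu$. That part uses only the mixture representation. Except with probability $n^{-3}$, we have $n_1\ge n/4$. Fix such a value of $\mathcal F$. Then $\mathrm I(U;x_1)\le4A\log n/p$ when $x_1\sim\nu$.

Put $c_1(x)=\int c(x,y)\,d\nu(y)$ and
$$c^\circ(x,y)=1+c(x,y)-c_1(x)-c_1(y)+\int c_1\,d\nu.$$
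This function is positive on $E^2$, and $P^\circ=c^\circ\,\nu\otimes\nu$ has both marginals $\nu$. Since $c_1(x)=P(y\in E\mid x)/\gamma(E)$, we have $\int|c_1-1|\,d\nu=O(n^{-3})$. Hence $d_{TV}(P,P^\circ)=O(n^{-3})$. Replacing the two laws of the first pair by $P^\circ$ and $\nu\otimes\nu$ therefore changes $\Delta_{\mathcal F}$ by $O(n^{-3/2})$.

Let $\nu_u$ and $\nu'_v$ be the conditional laws of $x_1$ given $U=u$ and of $y_1$ given $V=v$. After the replacement, the likelihood ratio at $(u,v)$ is
$$1+\iint c(x,y)\,d(\nu_u-\nu)(x)\,d(\nu'_v-\nu)(y).$$
The double integral is at most $2|\rho|\,d_W(\nu_u,\nu)\,d_W(\nu'_v,\nu)$ in absolute value, where $d_W$ is the 1-Wasserstein distance.

Talagrand's (1996) inequality implies $d_W^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ for every law $\mu$. With the triangle inequality, it gives
$$d_W^2(\nu_u,\nu)\le4\,\mathrm{KL}(\nu_u\|\nu)-8\log\gamma(E).$$
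An independent coupling also gives $\mathbb E\,d_W^2(\nu_U,\nu)\le2$. Thus $\mathbb E\,d_W^2(\nu_U,\nu)\le17Ad_p/p$, and similarly for $V$. The squared Hellinger distance is at most the chi-square divergence, so
$$\Delta^2=O(A^2\rho^2d_pd_q/N+n^{-3}).$$
By (A.3), the average power is at most $\alpha+2/A+O(A|\rho|/r_n+1/n)$. Let $n\to\infty$ and then $A\to\infty$.

**Part (ii).** Write $S_{gg'}=\sum_k\xi_{kg}\xi'_{kg'}$. Under $H_0$, it is the difference of two sums. Each has at most $n/2$ terms, sampled without replacement from a centred population in $[-1,1]$. Hoeffding's inequality gives $\mathbb P(|S_{gg'}|\ge t)\le4e^{-t^2/(4n)}$, and a union bound proves the level.

Under $\mathbb P_{ij}$, let $g,g'$ be the groups containing $i,j$. Condition on the indices set aside and on all other group sums. The cells to be split at steps $g$ and $g'$ are then fixed and have even sizes. The pairs $(Z_{kg},Z'_{kg'})$ are independent and standard bivariate normal, with correlation $r$ satisfying
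$$|r|\ge|\rho|\{e_pe_q/(4N)\}^{1/2}.$$
By symmetry, assume $r>0$. Changing one pair changes at most two signs on each side, and hence changes $S_{gg'}$ by at most $8$. The Efron–Stein inequality gives $\mathrm{Var}(S_{gg'})\le32n$.

Suppose that observation $k$ was set aside on neither side. Then $\xi_{kg}=\mathrm{sign}(Z_{kg}-T)$ and $\xi'_{kg'}=\mathrm{sign}(Z'_{kg'}-T')$, where $T,T'$ are the medians of the other members of its two cells. The pair $(T,T')$ is independent of $(Z_{kg},Z'_{kg'})$. Let $\varphi_t$ be the standard bivariate normal density with correlation $t$. This density is the derivative in $t$ of the corresponding distribution function, so
$$\mathbb E\,\xi_{kg}\xi'_{kg'}=4\,\mathbb E\int_0^r\varphi_t(T,T')\,dt+\mathbb E\big[\{2\Phi(T)-1\}\{2\Phi(T')-1\}\big].$$

The two factors in the last term are centred, increasing functions of a Gaussian vector with nonnegative correlations. Such functions are nonnegatively correlated (Pitt, 1982).

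If $|T|>2$, at least half of the variables defining $T$ exceed $2$ in absolute value. By Markov's inequality, this has probability below $0.1$, and likewise for $T'$. Restricting the integral to $t\le r/2$ now gives $\mathbb E\,\xi_{kg}\xi'_{kg'}\ge c_0r$ for an absolute constant $c_0>0$.

At most $2\sqrt n$ observations were set aside. Since $e_p\asymp d_p$ and $e_q\asymp d_q$, the mean of $S_{gg'}$ is at least a constant multiple of $\sqrt n\,|\rho|/r_n$. This dominates both the critical value and the standard deviation. Chebyshev's inequality completes the proof. $\square$

## Appendix B. Proofs of the lemmas

### Proof of Lemma A.1

For fixed $g$, the integral equals $\int f(x)\,\mathbb E\{g(y)\mid x\}\,d\gamma(x)$. Since $\gamma$ has no atoms, the Neyman–Pearson lemma shows that an indicator maximizes it over the admissible $f$. Fix this indicator and repeat the argument for $g$. The two consequences follow by taking indicators divided by $A$, and by taking constant functions. $\square$

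### Proof of Lemma A.2

Let $\sigma$ be a uniform permutation and $\tau$ an independent uniform transposition. The walk on $\mathfrak S_n$ generated by $\tau$ has second largest eigenvalue $1-2/(n-1)$ (Diaconis and Shahshahani, 1981). Equivalently, every vector-valued $G$ satisfies
$$\mathrm{Var}\,G(\sigma)\le\frac{n-1}4\,\mathbb E\|G(\sigma)-G(\sigma\tau)\|^2.$$
Write $\mu=\mu_\emptyset$, let $\sigma\mu$ be the law of $(U,\sigma V)$ for fixed $\sigma$, and take $G(\sigma)=\sqrt{\sigma\mu}$. The action preserves $d_H$. Together with convexity, this gives
$$d_H^2(\mu,\bar\mu)\le\mathbb E\,d_H^2(\mu,\sigma\mu)=2\,\mathrm{Var}\,G(\sigma)\le\frac{n-1}2\,\mathbb E\,d_H^2(\mu,\tau\mu).$$

Let $\tau$ exchange $k$ and $k'$. In the model defining $\mu_{\{k,k'\}}$, the vectors $(\mathbf x,\tau\mathbf y)$ and $(\mathbf x,\mathbf y)$ have the same law. Equivariance gives $\tau\mu_{\{k,k'\}}=\mu_{\{k,k'\}}$. By the triangle inequality and relabelling,
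$$d_H(\mu,\tau\mu)\le2d_H(\mu,\mu_{\{k,k'\}})=2d_H(\mu,\mu_{\{1,2\}}).\qquad\square$$

### Proof of Lemma A.3

Put $\omega(z)=\min(|z|,z^2)$. Considering $|z|\le1$ and $z>1$ separately shows that
$$(\sqrt{1+z}-1)^2\le\omega(z)\le6(\sqrt{1+z}-1)^2\qquad(z\ge-1). \tag{B.1}$$
For $a(u),b(v)>0$, define
$$f_u(x)=\frac{a(u\mid x)}{a(u)}-1,\qquad g_v(y)=\frac{b(v\mid y)}{b(v)}-1.$$
These functions are bounded, centred and at least $-1$. Their positive parts therefore have means at most one. The likelihood ratio of $\mu$ to $a\otimes b$ at $(u,v)$ is $1+\mathbb E_Pf_ug_v$.

Let $\zeta=\mathbb E_P|f_ug_v|$. We have $z^2\le\omega(z)(1+z^+)$ for $z\ge-1$. By the Cauchy–Schwarz inequality,
$$\zeta^2\le\mathbb E_P\{\omega(f_u)\omega(g_v)\}\;\mathbb E_P\{(1+f_u^+)(1+g_v^+)\}\le(3+\zeta)\,\mathbb E_P\{\omega(f_u)\omega(g_v)\}.$$
It follows that
$$\omega(\mathbb E_Pf_ug_v)\le\omega(\zeta)\le\frac{4\zeta^2}{3+\zeta}\le4\,\mathbb E_P\{\omega(f_u)\omega(g_v)\}.$$
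Multiply by $a(u)b(v)$ and sum over $u,v$. Applying the lower bound in (B.1) on the left and the upper bound twice on the right gives the constant $4\cdot6^2=144$. $\square$

### Proof of Lemma A.4

Under Assumption 2.2, take $M=1$, $\pi_1=\eta$ and $\nu_1=\nu_1'=\gamma$.

Under Assumption 2.1, let $h=(\log n)^{-K}$ and $J=\lceil2\sqrt{\log n}/h\rceil$. For $|m|\le J$, define the overlapping intervals $E_m=((m-1)h,(m+1)h]$ and the laws $\gamma_m=\gamma(\cdot\mid E_m)$. The intervals cover all but $n^{-2}$ of $\gamma$.

For large $n$, the density $c$ varies by a factor at most two on each $E_m\times E_{m'}$. Every point lies in at most four of these squares. Hence
$$P\ge\sum_{m,m'}\pi_{mm'}\,\gamma_m\otimes\gamma_{m'},\qquad\pi_{mm'}=P(E_m\times E_{m'})/8.$$
This gives (A.1) with $(2J+1)^2$ product components.

Let $\bar F_m$ and $v_m\le r^2$ be the mean and variance of $F$ under $\gamma_m$, and put $\mathcal E=\sum_m\gamma(E_m)v_m$. Since $\sum_{m'}P(E_m\times E_{m'})\ge\gamma(E_m)-n^{-2}$,
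$$\mathcal E\le8\sum_{m,m'}\pi_{mm'}v_m+(2J+1)r^2n^{-2}. \tag{B.2}$$

For $1\le e\le m$, monotonicity of $\varphi$ on $[0,\infty)$ gives $\gamma(E_{e-1}\cap E_e)\ge\gamma(E_m)/2$. Integrate
$$\|\bar F_e-\bar F_{e-1}\|^2\le2\|F-\bar F_e\|^2+2\|F-\bar F_{e-1}\|^2$$
over this intersection to obtain $\gamma(E_m)\|\bar F_e-\bar F_{e-1}\|^2\le4\mathcal E$. The triangle inequality then gives $\gamma(E_m)\|\bar F_m-\bar F_0\|^2\le4J^2\mathcal E$. Negative $m$ are treated symmetrically. Therefore
$$\mathrm{Var}_\gamma F\le\sum_m\gamma(E_m)\big(v_m+\|\bar F_m-\bar F_0\|^2\big)+4r^2n^{-2}\le(1+8J^3)\mathcal E+4r^2n^{-2}.$$
As $J$ is bounded by a power of $\log n$, combining this with (B.2) proves the inequality for large $n$. The argument for the second marginal is identical. $\square$
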